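\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{braket}
\usepackage[hidelinks]{hyperref}

\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ar}{\overline{r}}
\newcommand{\spn}{\mathrm{span}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{On Proving the Quantum No-Free-Lunch Theorem:\\
A Sign Change and a Column Swap Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Quantum No-Free-Lunch (QNFL) theorem limits how well a Quantum Neural Network (QNN) can learn a random unitary from examples.
Mandl, Barzen, Leymann, and Vietz showed that $t$ training samples of average Schmidt rank $\Ar$ in dimension $d$ leave an expected risk of at least $1-\frac{(\Ar t)^2+d+1}{d(d+1)}$.
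Their proof, like its predecessors, derives a block decomposition from perfect training and then integrates over a smaller unitary group.
We (i)~prove the theorem in a few lines without either step.
The columns of the target that the samples do not reveal can be negated and swapped without the learner noticing, and these two symmetries give the bound with its exact constants.
Perfect training is not needed.
The same argument (ii)~gives the bounds for linearly dependent samples and for samples with orthogonal supports, as well as the exact expected risk after perfect training.
\end{abstract}

\section{Introduction}\label{sec:intro}

A basic task in quantum machine learning is to reproduce an unknown unitary $U$ from pairs of input and output states.
The error of the learned unitary on a random input is called its \emph{risk}.
Poland et al.~\cite{Poland} bounded the expected risk from below in terms of the number of samples.
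Sharma et al.~\cite{Sharma} extended the bound to samples that are entangled with a reference system and share one Schmidt rank.
Mandl et al.~\cite{Mandl} showed that the ranks may vary and that their average takes the place of the common rank.

The three proofs follow one plan.
They assume that the hypothesis $V_S$ fits the samples perfectly, find eigenvectors of $U^\dagger V_S$, and bring this matrix into block diagonal form.
They then take the undetermined block to be Haar distributed and evaluate an integral over it.
However, a lower bound on the risk should depend only on what the learner cannot know, and not on how well it fits what it does know.
A proof that starts from this observation turns out to be shorter and more general.

\paragraph{Contributions:}
We (i)~prove the QNFL theorem of~\cite{Mandl} from two symmetries of the matrix $V_S^\dagger U$.
Negating an unseen column shows that its diagonal entry is uncorrelated with the other diagonal entries.
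Swapping columns moves all unseen diagonal entries into a single column, whose squared norm is $1$.
This is the entire argument, and it applies to every learner, whatever its training loss.
We then (ii)~apply it to the structured samples studied in~\cite{Mandl}.
For orthogonal samples, this also identifies the hypothesis that the bound requires: the orthogonality has to hold in the system on which $U$ acts.

Section~\ref{sec:background} fixes the setting and states the problem.
Section~\ref{sec:proof} contains the complete proof of the QNFL theorem.
Section~\ref{sec:structure} treats structured samples and is not needed for that proof.
Section~\ref{sec:related} compares the argument with earlier work, and Section~\ref{sec:conclusion} concludes.

\section{Background and Problem Statement}\label{sec:background}

We recall the learning task in Section~\ref{subsec:learning} and the risk in Section~\ref{subsec:risk}, and formulate our questions in Section~\ref{subsec:problem}.

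\subsection{Supervised Learning with Entangled Samples}\label{subsec:learning}

The \emph{target} $U$ is a Haar-random unitary on a space $\Hs_X$ of dimension $d$.
The training inputs are unit vectors $\ket{\psi_1},\dots,\ket{\psi_t}\in\Hs_X\otimes\Hs_R$, where $\Hs_R$ is a finite-dimensional reference system.
They are either fixed or drawn independently of $U$.
The training samples are
\begin{equation}
  S=\big((\ket{\psi_j},\ket{\phi_j})\big)_{j=1}^t,
  \qquad \ket{\phi_j}=(U\otimes I)\ket{\psi_j}.
\end{equation}
We write the Schmidt decompositions and the average Schmidt rank as
\begin{equation}\label{eq:schmidt}
  \ket{\psi_j}=\sum_{l=1}^{r_j}\sqrt{c_{j,l}}\,\ket{\xi_{j,l}}_X\ket{\zeta_{j,l}}_R
  \quad (c_{j,l}>0),
  \qquad
  \Ar=\frac1t\sum_{j=1}^t r_j .
\end{equation}

\begin{definition}[Learner]\label{def:learner}
A \emph{learner} is a measurable map that assigns a unitary $V_S$ on $\Hs_X$, the \emph{hypothesis}, to the samples $S$ and a random seed.
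The seed is independent of the target and the inputs.
The learner \emph{trains perfectly} if always $|\bra{\phi_j}(V_S\otimes I)\ket{\psi_j}|=1$ for all $j$.
\end{definition}

The definition says only that $U$ reaches the learner through $S$.
Any no-free-lunch theorem needs such a condition, since $V_S=U$ has risk zero.
The learner may read the vectors in $S$ exactly and use unlimited computation.
Algorithms that measure copies of the samples are included, because the distribution of their output is determined by $S$.
All expectations below include the seed.

\subsection{The Risk}\label{subsec:risk}

The risk is the mean squared trace distance between $U\ket{x}$ and $V_S\ket{x}$ for a uniformly random unit vector $\ket{x}\in\Hs_X$.
With $W:=V_S^\dagger U$, it equals
\begin{equation}\label{eq:risk}
  R_U(V_S)=1-\int|\bra{x}W\ket{x}|^2\,dx
  =1-\frac{d+|\Tr\,W|^2}{d(d+1)} .
\end{equation}
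The second equality is the standard formula for the average gate fidelity~\cite{Nielsen}, which is also the starting point of~\cite{Poland,Sharma,Mandl}.
Appendix~\ref{app:risk} gives a short derivation for completeness.

\subsection{Problem Statement}\label{subsec:problem}

The main result of~\cite[Section~3]{Mandl} is that, under perfect training,
\begin{equation}\label{eq:qnfl}
  \E_U\big[\E_S[R_U(V_S)]\big]\;\ge\;1-\frac{(\Ar t)^2+d+1}{d(d+1)} .
\end{equation}
Our first question is: \emph{Can Eq.~\eqref{eq:qnfl} be proved without determining the structure of $W$ and without evaluating an integral over a unitary group?}
Section~\ref{sec:proof} shows that it can.
The same paper refines the bound for linearly dependent and for orthogonal samples, which leads to the second question: \emph{Does the same argument account for these refinements?}
Section~\ref{sec:structure} answers it.

\section{Proving the QNFL Theorem by Symmetry}\label{sec:proof}

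Fix the training inputs.
The \emph{support} of $\ket{\psi_j}$ is $\Hs_j:=\spn\{\ket{\xi_{j,l}}\mid 1\le l\le r_j\}$, and the \emph{known subspace} is $\K:=\Hs_1+\dots+\Hs_t$.
By Eq.~\eqref{eq:schmidt}, every input lies in $\K\otimes\Hs_R$, and
\begin{equation}\label{eq:dim}
  k:=\dim\K\le r_1+\dots+r_t=\Ar t .
\end{equation}
Choose an orthonormal basis $\ket{e_1},\dots,\ket{e_d}$ of $\Hs_X$ whose first $k$ vectors span $\K$, and let $W_{ab}:=\bra{e_a}W\ket{e_b}$.

\subsection{Changes of the Target That the Learner Cannot See}

\begin{lemma}\label{le:symmetry}
If a fixed unitary $G$ acts as the identity on $\K$, then $WG$ has the same distribution as $W$.
\end{lemma}

\begin{proof}
Since $(G\otimes I)\ket{\psi_j}=\ket{\psi_j}$ for all $j$, the targets $U$ and $UG$ produce the same samples and hence, for each seed, the same hypothesis.
Replacing $U$ by $UG$ therefore turns $W$ into $WG$.
This replacement preserves the Haar measure.
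\end{proof}

In particular, we may negate or swap columns of $W$ with index greater than $k$ without changing its distribution.

\subsection{The Second Moment of the Trace}

\begin{lemma}\label{le:trace}
$\E\,|\Tr\,W|^2\le k^2+1$.
\end{lemma}

\begin{proof}
Let $a>k$.
Negating column $a$ changes the sign of $W_{aa}$ and of no other diagonal entry, so
\[
  \E\big[W_{aa}\overline{W_{bb}}\big]=0\qquad\text{for all } b\ne a .
\]
Swapping columns $a$ and $d$ gives
\[
  \E\,|W_{aa}|^2=\E\,|W_{ad}|^2 .
\]
Expanding the square of the trace, we obtain
\begin{equation}\label{eq:key}
  \E\,|\Tr\,W|^2
  =\E\,\Big|\sum_{a\le k}W_{aa}\Big|^2+\E\sum_{a>k}|W_{ad}|^2 .
\end{equation}
The columns of $W$ are unit vectors.
Hence the first term is at most $k^2$ and the second is at most $1$.
\end{proof}

\subsection{The Bound on the Risk}

\begin{theorem}[QNFL theorem]\label{th:main}
For every learner and every fixed list of $t$ inputs of average Schmidt rank $\Ar$,
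\begin{equation}\label{eq:main}
  \E_U[R_U(V_S)]\;\ge\;1-\frac{k^2+d+1}{d(d+1)}\;\ge\;1-\frac{(\Ar t)^2+d+1}{d(d+1)} .
\end{equation}
Consequently, Eq.~\eqref{eq:qnfl} holds for every distribution on such lists.
\end{theorem}

\begin{proof}
Insert Lemma~\ref{le:trace} into Eq.~\eqref{eq:risk} and use Eq.~\eqref{eq:dim}.
For the last claim, average over the inputs, which are independent of $U$.
\end{proof}

This completes the proof.
It uses the learner only through the conclusion of Lemma~\ref{le:symmetry}.
That conclusion also holds if one postulates, as in~\cite{Mandl}, that $U^\dagger V_S$ is block diagonal with an independent Haar-random block on $\K^\perp$.
The theorem is therefore covered under that description of training as well.

\section{Consequences for Structured Training Samples}\label{sec:structure}

Section~\ref{subsec:dependent} reads off the bound for linearly dependent samples.
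Section~\ref{subsec:components} adds further sign changes to the proof and determines the exact risk after perfect training.
Section~\ref{subsec:orthogonal} applies the result to orthogonal samples.

\subsection{Linearly Dependent Samples}\label{subsec:dependent}

Suppose that all supports lie in the support of one input of Schmidt rank $r_{\max}$.
Then $k=r_{\max}$, and the first inequality of Theorem~\ref{th:main} is the bound of~\cite[Section~4.4]{Mandl}:
\begin{equation}
  \E_U[R_U(V_S)]\ge 1-\frac{r_{\max}^2+d+1}{d(d+1)} .
\end{equation}

\subsection{Orthogonal Components and the Exact Risk}\label{subsec:components}

\begin{definition}[Components]
Join two inputs by an edge if their supports are not orthogonal.
For each connected component $c=1,\dots,m$ of this graph, let $\K_c$ be the sum of the supports in it, and let $k_c:=\dim\K_c$.
\end{definition}

The spaces $\K_c$ are pairwise orthogonal, and their sum is $\K$.
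We call a learner \emph{phase-blind} if, for each seed, its hypothesis is unchanged when the outputs $\ket{\phi_j}$ are multiplied by individual phases.
This describes any algorithm that accesses the outputs only through fidelities or by measuring copies, since such an algorithm depends only on the projectors $\ket{\phi_j}\!\bra{\phi_j}$.

\begin{theorem}\label{th:components}
Fix the inputs, and suppose that $m=1$ or that the learner is phase-blind.
Let $\delta=1$ if $k<d$ and $\delta=0$ if $k=d$.
Then
\begin{equation}\label{eq:components}
  \E_U[R_U(V_S)]\ge 1-\frac{k_1^2+\dots+k_m^2+d+\delta}{d(d+1)},
\end{equation}
with equality if the learner trains perfectly.
\end{theorem}

\begin{proof}
Choose the basis of $\K$ as a union of bases of the $\K_c$, and let $T_c$ be the sum of the $k_c$ diagonal entries of $W$ that belong to $\K_c$.
Let $G$ act as $-I$ on $\K_c$ and as $I$ on $\K_c^\perp$.
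Replacing $U$ by $UG$ changes the outputs only by signs, so a phase-blind learner keeps its hypothesis.
Thus $T_c$ is negated while the other $T_{c'}$ are unchanged, and $\E[T_c\overline{T_{c'}}]=0$ for $c'\neq c$.
If $m=1$, there are no such cross terms.
In both cases, Eq.~\eqref{eq:key} becomes
\begin{equation}\label{eq:key2}
  \E\,|\Tr\,W|^2=\sum_{c=1}^m\E\,|T_c|^2+\E\sum_{a>k}|W_{ad}|^2
  \le\sum_{c=1}^m k_c^2+\delta ,
\end{equation}
and Eq.~\eqref{eq:risk} gives the inequality.

Under perfect training, equality holds in the Cauchy--Schwarz inequality, so $(W\otimes I)\ket{\psi_j}=\lambda_j\ket{\psi_j}$ with $|\lambda_j|=1$.
Applying $I\otimes\bra{\zeta_{j,l}}$ shows that $W$ acts as the scalar $\lambda_j$ on $\Hs_j$.
Distinct eigenspaces of a unitary are orthogonal, so $\lambda_j$ is constant on each component, and $|T_c|=k_c$.
Moreover, $W$ preserves $\K$ and hence $\K^\perp$, so $\sum_{a>k}|W_{ad}|^2=\delta$.
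Therefore, Eq.~\eqref{eq:key2} is an equality.
\end{proof}

Perfect training is always possible, because $(I\otimes\bra{\zeta_{j,l}})\ket{\phi_j}=\sqrt{c_{j,l}}\,U\ket{\xi_{j,l}}$ reveals $U$ on $\K$.
Theorem~\ref{th:components} thus recovers the conditions for minimal risk in~\cite[Sections~4.1 and~4.3]{Mandl}.
If the inputs cannot be split into two nonempty, mutually orthogonal sets, then $m=1$, since orthogonal supports imply orthogonal inputs.
If the vectors $\ket{\xi_{j,l}}$ are also linearly independent, then $k=\Ar t$.
Perfect training then attains Eq.~\eqref{eq:qnfl} when $\Ar t<d$ and gives risk zero when $\Ar t=d$.

\subsection{Orthogonal Samples}\label{subsec:orthogonal}

If the supports are pairwise orthogonal, each input forms its own component.
For a phase-blind learner, Theorem~\ref{th:components} then gives the bound of~\cite[Section~4.2]{Mandl}:
\begin{equation}\label{eq:ortho}
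  \E_U[R_U(V_S)]\ge 1-\frac{r_1^2+\dots+r_t^2+d+1}{d(d+1)} .
\end{equation}
The samples in the corresponding experiment of~\cite{Mandl} have this form.

The derivation in~\cite[Appendix~D]{Mandl} assumes perfect training and treats the phases $\lambda_j$ as independent and uniform.
Our proof covers this assumption too.
Such phases are almost surely distinct, which forces the supports to be pairwise orthogonal.
Then $T_j=r_j\lambda_j$, the cross terms again vanish, and Eq.~\eqref{eq:key2} applies.

In~\cite{Mandl}, however, Eq.~\eqref{eq:ortho} is stated for inputs that are merely pairwise orthogonal in $\Hs_X\otimes\Hs_R$.
This weaker condition does not suffice, as Appendix~\ref{app:example} shows.
The main bound, Eq.~\eqref{eq:qnfl}, is not affected.

\section{Related Work}\label{sec:related}

The closest earlier proof, and the shortest we know of, is that of Poland et al.~\cite{Poland} for unentangled samples.
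The division into a known subspace and its complement, and the resulting value $k^2+1$, come from there.
They derive $U^\dagger V_S=I\oplus Y$ from perfect training, take $Y$ to be Haar random, and obtain $\int|\Tr\,Y|^2\,dY=1$ from a separately proved formula for $\int Y^\dagger\otimes Y\,dY$.
For entangled samples, Sharma et al.~\cite{Sharma} must first show that the Schmidt vectors are eigenvectors of $U^\dagger V_S$, and they then distinguish three cases according to the structure of the samples.
Mandl et al.~\cite{Mandl} carry the eigenvector and block arguments over to varying ranks.
In contrast, Section~\ref{sec:proof} needs no eigenvectors, no block form, no distribution for a block, and no value of a Haar integral.
The eigenvector argument of~\cite{Sharma,Mandl} reappears, in shortened form, only in the equality case of Theorem~\ref{th:components}.

Both ingredients of our proof have precedents.
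Altering the target at an unseen point is how the classical no-free-lunch theorem is proved, see~\cite[Section~5.1]{SSBD}.
Invariance under phase changes and permutations is a standard way to compute moments of Haar unitaries, see for example Petz and R\'effy~\cite{Petz}, and for $k=0$ Lemma~\ref{le:trace} reduces to the familiar computation of $\E\,|\Tr\,U|^2$.
Our contribution is to apply these symmetries directly to $V_S^\dagger U$, a matrix that is in general neither Haar distributed nor block diagonal.

Other works prove related bounds in different models.
Zhao et al.~\cite{Zhao} give an information-theoretic lower bound of order $d/r$ on the number of samples of rank $r$ for learners that are robust to noise.
Wadhwa and Doosti~\cite{Wadhwa} use the randomness of the target on the complement of the queried states in a hardness proof for statistical queries.
Wang et al.\ study the prediction of an observable from finitely many measurements~\cite{WangTransition} and the role of relative phases between samples~\cite{WangSeparable}.
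Yu et al.~\cite{Yu} show that an orthonormal basis of unentangled inputs does not determine the target, which is the phenomenon behind Section~\ref{subsec:orthogonal}.

\section{Conclusion}\label{sec:conclusion}

The QNFL theorem for varying Schmidt ranks follows from the single identity~\eqref{eq:key}.
The $k$ columns of the target that the samples reveal contribute at most $k^2$ to the second moment of the trace, and all other columns together contribute at most $1$.
Entanglement enters only through the count $k\le\Ar t$.
Perfect training plays no part in the inequality and is needed only to attain it.
A natural next step is to bound the first term of Eq.~\eqref{eq:key} in terms of the training loss, which would sharpen the theorem for imperfect training as proposed in~\cite{Sharma}.

\appendix

\section{Derivation of the Risk Formula}\label{app:risk}

We verify Eq.~\eqref{eq:risk} by the usual Gaussian method.
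Fix a unitary $W$ with eigenvalues $\mu_1,\dots,\mu_d$, and let $g$ be a standard complex Gaussian vector with coordinates $g_a$ in an orthonormal eigenbasis of $W$.
The variables $|g_a|^2$ are independent with mean $1$ and variance $1$.
The direction $g/\|g\|$ is uniform and independent of $\|g\|$.
Hence
\[
  \E\,\|g\|^4\cdot\int|\bra{x}W\ket{x}|^2\,dx
  =\E\,\Big|\sum_{a=1}^d\mu_a|g_a|^2\Big|^2
  =|\Tr\,W|^2+d .
\]
Taking $W=I$ gives $\E\,\|g\|^4=d(d+1)$, and Eq.~\eqref{eq:risk} follows by division.

\section{Orthogonal Inputs with Non-Orthogonal Supports}\label{app:example}

Let $d=4$, $\dim\Hs_R=2$, and $t=2$, and consider the orthogonal inputs
\[
  \ket{\psi_1}=\tfrac{1}{\sqrt2}\big(\ket{0}\ket{0}+\ket{1}\ket{1}\big),
  \qquad
  \ket{\psi_2}=\tfrac{1}{\sqrt3}\big(\ket{2}\ket{0}+(\ket{0}+\ket{3})\ket{1}\big).
\]
Their supports are $\spn\{\ket0,\ket1\}$ and $\spn\{\ket2,\ket0+\ket3\}$.
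Thus $r_1=r_2=2$, $k=4$, and $m=1$.
By Theorem~\ref{th:components}, perfect training gives expected risk zero, whereas the right-hand side of Eq.~\eqref{eq:ortho} is $7/20$.

Averaging over uniformly random orthogonal pairs does not restore the bound.
Write $\ket{\psi_j}$ as a $4\times2$ matrix $M_j$, whose column space is $\Hs_j$.
The computation above applies whenever $\det(M_1\,|\,M_2)\ne0$ and $M_1^\dagger M_2\ne0$.
If the inputs are the first two columns of a Haar-random $8\times8$ unitary, both expressions are real-analytic functions on the connected group $\mathcal{U}(8)$.
By the example, neither vanishes identically, so both are nonzero almost surely.

\end{document}
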